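# Head Growth Erases Pre-trained Features: An Exponential Separation in Private Fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a short phase of linear probing can reduce the sample complexity of differentially private full fine-tuning from exponential to polynomial. The analysis treats clipped Langevin diffusion exactly. In any weight-normalized network, growth of the linear head acts as weight decay on the backbone. With $n$ examples and privacy budget $\rho$, we show that an unused feature survives only about $\log(n\sqrt\rho)$ units of this decay before noise erases it, for every clipping and noise schedule. We then construct a task on which private full fine-tuning (DP-FFT) needs a number of examples exponential in the number of parameters, even from a zero head. Polynomially many examples suffice for non-private full fine-tuning and for private probing followed by fine-tuning (DP-LP-FFT). Probing alone (DP-LP) fails at every sample size. Matching upper and lower bounds determine how the exponent falls with the probing time.

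## 1 Introduction

A public backbone can be adapted to private data by training only a linear head, by training everything, or by doing the first and then the second. Without privacy, the last two options often perform alike. With privacy they do not. Ke, Hou, Oh and Fanti (2024) report non-private ResNet-18 accuracies of 73.7% for FFT and 72.7% for LP-FFT. At $\varepsilon=1.29$ these become 59.8% and 68.7%.

Ke et al. attribute the benefit of probing to the distortion of features by a random head. Their distortion theorem concerns a zeroth-order approximation, in which the parameters receive no noise, and it holds equally without privacy. Their comparison of the methods without this approximation uses only upper bounds, and they leave lower bounds open. Three questions remain: (1) Why does privacy change which method is best? (2) Can a well-tuned DP-FFT replace the probing phase? (3) How much probing is necessary?

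An answer needs two properties.

1. **Exact dynamics:** It must keep the noise and the clipping, since these are what distinguish private from non-private training.
2. **Robustness to tuning:** A lower bound must cover all schedules and stopping times that meet the privacy budget.

We identify a mechanism that can be analyzed in this way. While the head grows, normalization shrinks the features that are not yet in use by an exponential factor. The shrinkage is multiplicative, so a feature keeps its direction and can grow back. Privacy noise is additive, so it overwrites a feature that has become small. Probing avoids the problem by growing the head while the backbone is frozen.

**Main contributions.**

1. **A general limit on head growth.** For any weight-normalized network, dataset and loss, we bound the head growth that a block of weights can survive (Section 3). One dominant feature can then force the erasure of an entire backbone.
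2. **An exponential separation.** We give a network with $P$ parameters and a task with the behavior shown below (Section 4).
3. **A sharp probing threshold.** On a family of such tasks, we determine the logarithm of the sample complexity to leading order as a function of the probing time (Section 5).

| Method | Examples, at fixed $\rho$ | Unexplained variance |
|---|---|---|
| Non-private FFT | $\mathrm{poly}(P)$ | $o(1)$ |
| DP-LP-FFT | $\mathrm{poly}(P)$ | $o(1)$ |
| DP-LP | any number | at least 2% |
| DP-FFT, any schedule | up to $e^{cP}$, for a constant $c>0$ | at least 20% |

### 1.1 Related Work

Kumar et al. (2022) introduced feature distortion to explain the out-of-distribution advantage of LP-FFT in linear networks. Tomihari and Sato (2024) showed, in the kernel regime, that the large head produced by probing reduces later feature change. Tang et al. (2023) observed the benefit of probing under privacy, and Ke et al. (2024) gave the analysis from which we start. Xu and Chen (2026) bound the loss of private fine-tuning in two-layer networks under distribution shift. Nishikawa et al. (2026) prove a dimension-dependent lower bound for DP-SGD in linear regression. We know of no earlier super-polynomial gap between DP-FFT and DP-LP-FFT.

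Other separations concern finding a feature from scratch. Ganesh et al. (2023a) construct tasks where public data is needed to reach a good basin. Abbe and Sandon (2020) show that gradient noise can prevent the learning of parities. In our task the feature is already in the checkpoint, and the two private methods use the same noise mechanism and budget.

The deterministic part of our mechanism is due to Wu et al. (2020). They found that, in weight-normalized least squares, the component orthogonal to the data decays exponentially in the squared gain. Chou et al. (2023) extended this invariant to diagonal linear networks. Both works use it to prove a beneficial implicit regularization. That exponentially small noise can erase the memory of a contracting phase is known from dynamic bifurcations (Berglund and Gentz, 2002). Our contribution is to connect this contraction to the privacy budget, uniformly over schedules, and to derive matching sample complexity bounds.

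## 2 The Continuous Model of Private Fine-tuning

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The data are $(x_i,y_i)_{i\le n}$, the network is $f$, and $\ell_i=\ell(y_i,f(x_i))$. The letter $K$ and the $O(\cdot)$ notation denote constants that may change from line to line. They depend only on the fixed bound $B$ introduced in Section 3.2.

**Definition 2.1 (Clipped Langevin diffusion; Ke et al., 2024).** DP-FFT is any solution on $[0,T]$ of

$$
\mathrm d\theta=-\frac1n\sum_{i=1}^n\mathrm{clip}_{C_t}(\nabla\ell_i(\theta))\,\mathrm dt+\sigma_t\,\mathrm dZ_t,\qquad \mathrm{clip}_C(z)=\min\{1,C/\|z\|\}\,z, \tag{1}
$$

where $Z$ is a standard Brownian motion. DP-LP is the same equation for the head alone. Non-private FFT is gradient flow.

The drift in (1) has norm at most $C_t$. It equals $\sum_i\omega_i\nabla f(x_i)$, where $\omega_i$ is a nonnegative multiple of $-\partial_{\hat y}\ell(y_i,f(x_i))$. Our lower bounds use only these two facts about clipping.

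**Definition 2.2 (Admissible schedule).** Put $m=n\sqrt\rho$, and assume $\rho\le1\le m$. A schedule consists of progressively measurable $C_t,\sigma_t>0$ and a finite stopping time $T$, with $\int_0^T\sigma_t^2\,\mathrm dt<\infty$. It is *admissible* if, almost surely,

$$
\int_0^T\frac{C_t^2}{\sigma_t^2}\,\mathrm dt\le\frac{m^2}{2}. \tag{2}
$$

This is the standard privacy accounting for (1) (Ganesh et al., 2023b). Replacing one example changes the drift by at most $2C_t/n$. By Girsanov's theorem, an admissible schedule computed from the trajectory is therefore $\rho$-zCDP (Bun and Steinke, 2016).

A learning-rate schedule shared by all parameters is a change of time, which preserves both the form of (1) and the integral in (2). Such schedules are thus included.

## 3 Feature Erasure

### 3.1 Head growth acts as weight decay

Consider a network

$$
f(x)=\frac{v^\top\Phi(x;W,\vartheta)}{\|W\|^k},\qquad N:=\|W\|^2, \tag{3}
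$$

with head $v$, normalized weights $W$, other parameters $\vartheta$, and $k>0$. The backbone $\Phi$ is any locally Lipschitz function of the parameters. For $k=1$ this includes bias-free ReLU networks of any depth in which a layer is divided by its Frobenius norm.

Let $w\in\mathbb R^d$ be any block of $W$ with $w_0\neq0$, and put $r=\|w\|$ and $e=w/r$. Differentiating (3) gives

$$
\mathrm dw=(G-\dot Vw)\,\mathrm dt+\sigma\,\mathrm dZ,\qquad G=\sum_i\omega_i\frac{\nabla_w\,v^\top\Phi(x_i)}{\|W\|^k},\qquad \dot V=\frac kN\sum_i\omega_if(x_i). \tag{4}
$$

We call $V_t=\int_0^t\dot V$ the *head growth*. To see why, note that $\sum_i\omega_if(x_i)$ is the inner product of $v$ with its own drift. If $\Phi$ is $k$-homogeneous in $W$ and there is no noise, then $N$ is constant and

$$
V_t=\frac{k\,(\|v_t\|^2-\|v_0\|^2)}{2N}.
$$

We call $D_t=\int_0^t\|G\|/r$ the *drive*. It measures the direct gradient that the block has received, relative to its size.

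**Definition 3.1 (Erasure).** Fix a nonempty set $\mathcal U=-\mathcal U$ of at most $e^{d/4096}$ unit vectors. The quality of the block is $Q(e)=\max_{z\in\mathcal U}\langle e,z\rangle$. Its erasure time is $\tau=\inf\{t:Q(e_t)\le1/8\}$.

The set $\mathcal U$ may contain the pre-trained direction and exponentially many other useful directions. At time $\tau$ the block is poorly aligned with all of them.

**Theorem 3.2 (Privacy limits head growth).** For every network (3), dataset, loss, initialization and admissible schedule, the following holds with probability at least $1-2e^{-d/64}$. For all $t\le\tau\wedge T$,

$$
\Theta_t:=\int_0^t\frac{\sigma^2}{r^2}\le\frac{64(D_t+2)}d,\qquad r_t\le r_0\,e^{-V_t+65(D_t+2)}, \tag{5}
$$

and

$$
V_t\le\log\Big(1+k\,n\sqrt\rho\;r_0\sup_{t'\le t}\frac{\|v_{t'}\|}{N_{t'}}\Big)+66(D_t+2). \tag{6}
$$

The reason is as follows. To preserve the block, the noise must shrink as fast as $r$ does. By (2), a private method with little noise can travel only a short distance. So the head must stop growing, or the block is erased.

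If the block receives no direct gradient when it is poorly aligned, the damage is permanent.

**Theorem 3.3 (Erasure is permanent for selective units).** Suppose $G=0$ whenever $Q(e)<1/4$. Suppose also that $r_0\ge e^{-d}$ and $m\le e^{d/4096}$. For every admissible schedule with $\int_0^T\sigma^2\le e^d$, with probability at least $1-7d^2e^{-d/1000}$, we have $Q(e_t)<1/4$ for all $t\in[\tau,T]$.

### 3.2 One dominant feature erases the backbone

We now give conditions under which head growth must outpace the drive. The network combines a skip feature $\varphi$, which has a trainable gain $\alpha$, with a backbone $g$:

$$
f(x)=\frac{v_1\alpha^2\varphi(x)+v_2^\top g(w;x)}{\alpha^2+\|w\|^2}. \tag{7}
$$

This is (3) with $W=(\alpha,w)$ and $k=2$. Fix a constant $B\ge6$.

**Assumption 3.4 (Dominant feature at scale $A$).**

1. The map $g(\cdot\,;x_i):\mathbb R^d\to\mathbb R^h$ is positively 2-homogeneous, with $\|g\|\le B\|w\|^2$ and $\|\nabla_wg\|_{\rm op}\le B\|w\|$. Also $d\ge\max\{h,A^2\}$.
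2. For every $i$, $\ 1/B\le\mathrm{sign}(y_i)\varphi(x_i)\le1$.
3. For every $i$, $\ y_i\,\partial_{\hat y}\ell(y_i,\hat y)\le0$ whenever $\mathrm{sign}(y_i)\hat y\le A$.
4. The checkpoint has $N_0=1$ and $0<\|w_0\|\le1/A$.

The bounds in item 1 hold for a two-layer ReLU network of any width on inputs of norm at most one. Item 3 holds at every scale for the exponential and logistic losses. For the squared loss it holds with $A=\min_i|y_i|$.

**Theorem 3.5 (Erasure precedes fitting).** Under Assumption 3.4, start DP-FFT from a head with $v_1=u\ge-B$ and $\|v_2\|\le B$. Suppose

$$
\log m\le A^2-u^2-KA.
$$

For every admissible schedule, with probability at least $1-K/A$, we have $v_1\le A-1$ and $\max_i\mathrm{sign}(y_i)f(x_i)\le A$ at all times $t\le\tau\wedge T$.

For example, take the exponential loss and a zero head. To bring the mean training loss below $e^{-A}$ without first erasing the backbone, DP-FFT needs $n\sqrt\rho\ge e^{A^2-O(A)}$. The proofs for this section are in Appendix B.

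## 4 Sample Complexity of DP Fine-tuning

**The task.** Let $a$ be a large integer, let $1\le b\le a/2$, and put $d=4096a^2$. Fix a unit vector $\mu\in\mathbb R^d$. Draw $\xi_1,\xi_2\in\{\pm1\}$ and $\zeta\in\{2,4\}$ independently and uniformly, and set

$$
x=(\xi_1,\ \zeta\xi_2\mu),\qquad y=a\xi_1+b\xi_2.
$$

The label depends on an easy coordinate and on a pattern $\mu$ that appears at two contrasts. The training set consists of $n$ independent examples, and the loss is $\frac12(y-\hat y)^2$.

**The network.** Use (7) with $\varphi(x)=\xi_1$ and one selective unit:

$$
g(w;x)=\|w\|^2\,\psi(\langle e,\zeta\xi_2\mu\rangle),\qquad \psi(z)=\mathrm{sign}(z)\min\{1,(|z|-1)_+\}.
$$

There are $P=d+3$ parameters. Write $q=\langle e,\mu\rangle$. The checkpoint has $N_0=1$, $\|w_0\|=1/a$ and $q_0=3/4$, so its feature is useful but imperfect.

Put $p_1=\alpha^2/N$, $p_2=r^2/N$ and $\beta_j=p_jv_j$. The population loss is

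$$
\mathcal L=\tfrac12(a-\beta_1)^2+\tfrac14\big(b-\beta_2\psi(4q)\big)^2+\tfrac14\big(b-\beta_2\psi(2q)\big)^2. \tag{8}
$$

Let $\bar T=a^{60}$. We have not optimized any polynomial exponent.

**Theorem 4.1 (Exponential separation).** Each of the following holds with probability at least $1-K/a$.

1. **DP-LP fails.** With the backbone frozen, every head has $\mathcal L\ge b^2/20$.
2. **DP-FFT fails.** Suppose $n\sqrt\rho\le\exp((a-b)^2-Ka)$. Fix any head with $\|v_0\|\le B$ and any admissible schedule with $\int_0^T\sigma^2\le e^d$. Then $\mathcal L(\theta_t)\ge b^2/2$ for all $t\le T$.
3. **Non-private FFT succeeds.** If $n\ge a^7$, gradient flow from the zero head has $\mathcal L\le1/a$ at time $\bar T$.
4. **DP-LP-FFT succeeds.** If $n\sqrt\rho\ge a^K$, there is an admissible constant schedule for which probing from the zero head for time $2\log a$, then fine-tuning for time $\bar T$, gives $\mathcal L\le1/a$.

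Taking $b=a/2$ gives the table in the introduction, since the zero predictor then has loss $5a^2/8$. The condition $\int\sigma^2\le e^d$ excludes only noise that is exponentially larger than the checkpoint itself.

Parts 2 and 3 show that sampling error and privacy noise play different roles. Gradient flow tolerates inverse-polynomial sampling error, while exponentially smaller additive noise makes training fail.

**Remark 4.2 (The zeroth-order approximation can fail).** Take $b=a/2$, a zero head, $C=\bar T^2$ and $\sigma=e^{-a^2/5}$, with $\rho=1$ and the least $n$ satisfying (2). Clipping is inactive along the noise-free flow (Appendix C), so the zeroth-order trajectory reaches loss at most $1/a$ at time $\bar T$. The diffusion has loss at least $a^2/8$. Thus the two can disagree at exponentially small noise and a polynomial horizon.

## 5 Allocating Training between DP-LP and DP-FFT

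We now vary the probing time $t_{\rm lp}\in[0,2\log a]$, starting from the zero head. The *reference schedule* uses

$$
C=\bar T^2,\qquad \sigma=2C\sqrt{\bar T}/m
$$

in both phases, and fine-tunes for time $\bar T$. It is admissible because $t_{\rm lp}\le\bar T$. Define

$$
E(t_{\rm lp})=a^2\big(1-(1-e^{-t_{\rm lp}})^2\big).
$$

This is the growth in $v_1^2$ that is still needed to fit the easy coordinate when the backbone is unfrozen.

**Theorem 5.1 (Probing threshold).** Each of the following holds with probability at least $1-K/a$.

1. If $\log(n\sqrt\rho)\ge E(t_{\rm lp})+K\log a$, the reference schedule ends with $\mathcal L\le1/a$.
2. Suppose $K\log a\le\log(n\sqrt\rho)\le E(t_{\rm lp})-Kab$. Follow the reference probing phase by any admissible DP-FFT schedule with $\int\sigma^2\le e^d$. Then $\mathcal L\ge b^2/2$ throughout fine-tuning.

When $b=o(a)$ and $t_{\rm lp}$ is fixed, the bounds match. The critical sample size $n^*$ satisfies

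$$
\log(n^*\sqrt\rho)=(1+o(1))\,a^2\big(2e^{-t_{\rm lp}}-e^{-2t_{\rm lp}}\big).
$$

In particular, optimally tuned DP-FFT needs $n\sqrt\rho=e^{(1+o(1))a^2}$.

Conversely, fix a budget with $Kab\le\log m\le a^2$. Since $a^2e^{-t}\le E(t)\le2a^2e^{-t}$, the critical probing time is

$$
t_{\rm lp}=\log\frac{a^2}{\log(n\sqrt\rho)}+O(1).
$$

For this task, this proves the qualitative prediction of Ke et al. that smaller budgets require more probing.

## 6 Conclusion and Discussion

Privacy noise can make a temporary suppression of features permanent. This happens even with a zero head, and no clipping or noise schedule prevents it. Probing prevents it by completing most of the head's growth before the backbone is trained. The saving in examples can be exponential.

**Limitations and open questions.** The results concern the continuous model under the accounting (2). They do not cover large discrete steps or separate learning rates for the head and backbone, both of which can imitate probing. The DP-FFT lower bound in Theorem 4.1 assumes a bounded initial head.

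Theorems 3.2 and 3.5 apply to broad classes of backbones, but the separation uses a constructed task and a selective unit. We do not claim that this mechanism accounts for the gaps measured on image benchmarks. Testing that, and extending Theorem 3.2 from weight normalization to general activation normalization, are natural next steps.

## References

- E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
- N. Berglund and B. Gentz. Pathwise description of dynamic pitchfork bifurcations with additive noise. *Probability Theory and Related Fields*, 2002.
- M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- H.-H. Chou, H. Rauhut and R. Ward. Robust implicit regularization via weight normalization. arXiv:2305.05448, 2023.
- A. Ganesh et al. Why is public pretraining necessary for private model training? ICML, 2023a.
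- A. Ganesh, A. Thakurta and J. Upadhyay. Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets. COLT, 2023b.
- S. Ke, C. Hou, S. Oh and G. Fanti. Characterizing the training dynamics of private fine-tuning with Langevin diffusion. arXiv:2402.18905, 2024.
- A. Kumar, A. Raghunathan, R. Jones, T. Ma and P. Liang. Fine-tuning can distort pretrained features and underperform out-of-distribution. ICLR, 2022.
- N. Nishikawa, S. Takakura and S. Hasegawa. Escaping iterative parameter-space noise: differentially private learning with a hypernetwork. arXiv:2606.26772, 2026.
- X. Tang, A. Panda, V. Sehwag and P. Mittal. Differentially private image classification by learning priors from random processes. NeurIPS, 2023.
- A. Tomihari and I. Sato. Understanding linear probing then fine-tuning language models from NTK perspective. arXiv:2405.16747, 2024.
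- X. Wu et al. Implicit regularization and convergence for weight normalization. NeurIPS, 2020.
- R. Xu and K. Chen. Differential privacy in two-layer networks: how DP-SGD harms fairness and robustness. arXiv:2603.04881, 2026.

## Appendix A Technical Lemmas

**Lemma A.1 (Exponential martingale inequality).** For a continuous local martingale $M$ with $M_0=0$, and $\nu,x>0$,

$$
\Pr\big[\exists t:\ M_t\ge\tfrac\nu2\langle M\rangle_t+x\big]\le e^{-\nu x}.
$$

*Proof.* Apply the maximal inequality to the nonnegative supermartingale $\exp(\nu M-\nu^2\langle M\rangle/2)$. ∎

**Lemma A.2 (Barrier).** Let $F$ be continuous, with $|F_t-F_{t'}-\int_{t'}^t\delta|\le\epsilon$ for all $t_0\le t'\le t$. If $\delta\ge0$ whenever $F\le L$, then $F_t\ge\min\{F_{t_0},L\}-\epsilon$ for all $t\ge t_0$.

*Proof.* Let $t'$ be the last time in $[t_0,t]$ at which $F\ge L$, or $t_0$ if there is none. Then $\delta\ge0$ on $(t',t]$, so $F_t\ge F_{t'}-\epsilon$. ∎

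## Appendix B Proofs for Feature Erasure

By (2) and Girsanov's theorem, $\theta$ is a time-changed Brownian motion under an equivalent measure. Hence $w$ never vanishes, and $\theta$ spends zero time at points where the network is not differentiable.

Let $\Pi=I-ee^\top$. Itô's formula applied to (4) gives

$$
\mathrm de=\frac{\Pi G}r\,\mathrm dt-\frac{d-1}2\,e\,\mathrm d\Theta+\frac\sigma r\,\Pi\,\mathrm dZ, \tag{9}
$$

$$
\mathrm d\log r=\frac{\langle e,G\rangle}r\,\mathrm dt-\mathrm dV+\frac{d-2}2\,\mathrm d\Theta+\frac\sigma r\langle e,\mathrm dZ\rangle. \tag{10}
$$

Throughout this appendix $\lambda=d/64$. Since $|\mathcal U|\ge2$, Definition 3.1 forces $d>2800$.

### B.1 Proof of Theorem 3.2

**1. An intact block has received little noise.** Define

$$
J(e)=\frac1\lambda\log\sum_{z\in\mathcal U}\exp(\lambda\langle e,z\rangle),
$$

and let $\pi$ be the associated softmax distribution on $\mathcal U$. Then $\nabla J=\mathbb E_\pi z$ has norm at most 1. The Hessian $\nabla^2J=\lambda\,\mathrm{Cov}_\pi(z)$ is positive semidefinite, with trace at most $\lambda$. Since $\lambda^{-1}\log|\mathcal U|\le1/64$, on the unit sphere

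$$
0\le J\le1+\tfrac1{64},\qquad \langle e,\nabla J\rangle=J-\frac{\mathrm{Entropy}(\pi)}\lambda\ge Q-\tfrac1{64}.
$$

Before $\tau$ we have $Q>1/8$. By (9), the coefficient of $\mathrm d\Theta$ in $\mathrm dJ$ is then at most

$$
-\frac{d-1}2\cdot\frac7{64}+\frac d{128}\le-\frac d{32}.
$$

Thus $J_t-J_0\le D_t-\frac d{32}\Theta_t+M_t$, where $\langle M\rangle\le\Theta$.

By Lemma A.1 with $\nu=d/32$ and $x=1/2$, we have $M_t\le\frac d{64}\Theta_t+\frac12$ for all $t$, except with probability $e^{-d/64}$. This gives the first bound in (5).

**2. The block shrinks.** By Lemma A.1 with $\nu=d$ and $x=1$, the martingale in (10) is at most $\frac d2\Theta_t+1$ for all $t$, except with probability $e^{-d}$. Therefore

$$
\log(r_t/r_0)\le D_t-V_t+d\cdot\Theta_t+1\le-V_t+65(D_t+2).
$$

**3. Privacy limits further movement.** By Cauchy–Schwarz, (2) and Step 1,

$$
\int_0^t\frac Cr=\int_0^t\frac C\sigma\cdot\frac\sigma r\le m\sqrt{\Theta_t}\le m\,e^{D_t+2}.
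$$

The drift of $v$ has norm at most $C$, so $\dot V\le kC\|v\|/N$. Since $D$ is nondecreasing, Step 2 gives

$$
e^{V_t}-1=\int_0^t\dot Ve^V\le k\sup_{t'\le t}\frac{\|v_{t'}\|}{N_{t'}}\cdot r_0\,e^{65(D_t+2)}\int_0^t\frac Cr.
$$

The last two displays imply (6). ∎

### B.2 Proof of Theorem 3.3

**1. Bounding $\Theta_T$.** The full drift of $w$ has norm at most $C$, and $C/r\le\frac12(C^2/\sigma^2+\sigma^2/r^2)$. By (10),

$$
\mathrm d\log r\ge-\frac{C^2}{2\sigma^2}\,\mathrm dt+\frac{d-3}2\,\mathrm d\Theta+\mathrm dM',\qquad\langle M'\rangle=\Theta.
$$

Cauchy–Schwarz gives $\int_0^TC\le me^{d/2}$. At any stopping time up to $T$ we therefore have $\mathbb Er\le r_0+(m+\sqrt d)e^{d/2}$. By Jensen's inequality, $\mathbb E\log(r/r_0)\le2d$.

Stop when $\Theta$ reaches a fixed level, take expectations, and let the level tend to infinity. This yields

$$
\mathbb E\Theta_T\le\frac{4d+m^2}{d-3}\le6m^2.
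$$

**2. Bounding the chance of return.** Let $\tau'$ be the first time after $\tau$ at which $Q\ge1/4$. Between these times $G=0$. For $z\in\mathcal U$ and $q_z=\langle e,z\rangle$, equation (9) shows that $\exp(\lambda q_z)$ has drift

$$
\tfrac\lambda2\exp(\lambda q_z)\big[\lambda(1-q_z^2)-(d-1)q_z\big]\,\mathrm d\Theta.
$$

The coefficient is negative when $q_z\ge1/8$, and at most $d^2e^{\lambda/8}$ otherwise.

The sum $\sum_z\exp(\lambda q_z)$ is at most $|\mathcal U|e^{\lambda/8}$ at time $\tau$, and at least $e^{\lambda/4}$ at time $\tau'$. Optional stopping gives

$$
\Pr[\tau'\le T]\le|\mathcal U|\,e^{-\lambda/8}\,(1+d^2\,\mathbb E\Theta_T)\le7d^2e^{-5d/4096}.
$$

This implies the claim. ∎

### B.3 Proof of Theorem 3.5

We may assume that $A$ is large. The hypothesis implies $u<A-1$. Put

$$
p_2=r^2/N,\qquad p_1=1-p_2,\qquad S_t=\int_0^t\sigma^2,\qquad \kappa=\sum_i|\omega_i|.
$$

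Let $\tau_*$ be the first time at which $t=\tau\wedge T$, or $v_1=A-1$, or one of the following fails:

$$
\|v_2\|<2B,\qquad p_2<\frac1A,\qquad|N-1|<\frac1A,\qquad S_t<\frac1{8dA}. \tag{11}
$$

All estimates below are for $t\le\tau_*$.

**1. Noise in the head and the normalizer.** The accumulated head noise has second moment at most $(h+1)/(8dA)$. By Doob's inequality, its norm stays below $1/4$, except with probability $O(1/A)$.

The network is scale invariant in $W$, so the drift of $W$ is orthogonal to $W$. Hence

$$
N_t-1=(d+1)S_t+2\int_0^t\sigma\langle W,\mathrm dZ\rangle.
$$

The first term is at most $1/(4A)$. The second has quadratic variation at most $1/(dA)\le A^{-3}$. Thus $|N-1|\le3/(4A)$, except with probability $O(1/A)$.

We work on these two events and on the event of Theorem 3.2.

**2. Head growth is quadratic and the drive is linear.** By (11),

$$
\mathrm{sign}(y_i)f(x_i)\le A-1+2B^2/A\le A.
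$$

So $y_i\omega_i\ge0$ for every $i$. Let $s_t=\int_0^tp_1\sum_i\omega_i\varphi(x_i)$ be the integrated drift of $v_1$. Then

$$
\dot s\ge\frac\kappa{2B},\qquad|v_1-u-s|\le\tfrac14.
$$

Since $\|G\|/r\le2B^2\kappa/N$, we have $D_t\le Ks_t$. Using $|v_1|\le A$ and $|N-1|\le1/A$,

$$
\dot V=\frac2N\Big(v_1\dot s+p_2\sum_i\omega_i\,v_2^\top g(e;x_i)\Big)=\big(2(u+s)+O(1)\big)\dot s.
$$

Integrating, and using $u\ge-B$,

$$
V_t=(u+s_t)^2-u^2+O(s_t)\ge s_t^2-Ks_t. \tag{12}
$$

**3. The conditions (11) persist.** By (5) and (12),

$$
r_t\le KA^{-1}e^{-s_t},\qquad\Theta_t\le K(1+s_t)/d.
$$

In particular, $p_2\le K/A^2$. Split $S_t=\int r^2\,\mathrm d\Theta$ according to the integer part of $s$ to get

$$
S_t\le\frac K{dA^2}\sum_{j\ge0}(j+2)e^{-2j}\le\frac K{dA^2}.
$$

Also $\|v_2\|\le B+\frac14+\int p_2B\kappa\le B+\frac14+K/A^2$. For large $A$, all four inequalities in (11) are therefore still strict at $\tau_*$.

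**4. The head cannot reach $A-1$.** Suppose $v_1(\tau_*)=A-1$. Then $s_{\tau_*}=O(A)$, and (12) gives $V_{\tau_*}\ge A^2-u^2-O(A)$.

On the other hand, $r_0\|v\|/N=O(1)$ and $D_{\tau_*}=O(A)$, so (6) gives $V_{\tau_*}\le\log m+O(A)$. This contradicts the hypothesis when its constant $K$ is large enough.

Hence $\tau_*=\tau\wedge T$, and the margin bound in Step 2 completes the proof. ∎

## Appendix C Convergence after Probing

In this appendix $T=\bar T$, $C=T^2$, $\epsilon=T^{-3}$ and $E=E(t_{\rm lp})$. The noise level $\sigma\ge0$ is constant.

**Proposition C.1.** Let $n\ge a^7$ and $0\le t_{\rm lp}\le2\log a$. With probability at least $1-K/a$:

1. If $\sigma\le a^{-K}$, probing from the zero head ends with
$$
v_1=a(1-e^{-t_{\rm lp}})+O(1/a),\qquad v_1\ge-\epsilon,\qquad-\epsilon\le v_2\le1. \tag{13}
$$
2. If $\sigma\le a^{-K}e^{-E}$, subsequent fine-tuning for time $T$ ends with $\mathcal L\le1/a$.

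Clipping is never active in these runs.

### C.1 The empirical gradient

By Chebyshev's inequality, with probability at least $1-1/a$ each of the eight possible examples has frequency within $a^{-3}$ of $1/8$. We condition on this. The training loss then satisfies $\hat{\mathcal L}=(1+O(a^{-3}))\mathcal L$.

When $\chi:=2q-1>0$, we have $\psi(4q)=1$ and $\psi(2q)=\chi$. In that case

$$
\hat{\mathcal L}=\tfrac12R^\top\Sigma R,\qquad R=(a-\beta_1,\ b-\beta_2,\ b-\chi\beta_2),\qquad\Sigma=\mathrm{diag}(1,\tfrac12,\tfrac12)+O(a^{-3}).
$$

Put $\gamma=\Sigma R$, $c_1=\gamma_1$ and $c_2=\gamma_2+\chi\gamma_3$. If $\hat{\mathcal L}\le4a^2$, then $R$, $\gamma$, $c_j$ and $\beta_j$ are all $O(a)$, and

$$
c_1=a-\beta_1+O(a^{-2}),\qquad\beta_2\le\tfrac12\Rightarrow c_2\ge\tfrac15,\qquad\chi\le a^{-2}\Rightarrow\gamma_3>0. \tag{14}
$$

Write $\mathsf DF=-\langle\nabla F,\nabla\hat{\mathcal L}\rangle$ for the derivative along gradient flow. Direct differentiation gives

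$$
\mathsf Dv_j=p_jc_j,\qquad\mathsf DN=0,\qquad\mathsf D\log p_2=\frac{4p_1}N(v_2c_2-v_1c_1),\qquad\mathsf D\chi=\frac{4v_2\gamma_3(1-q^2)}N. \tag{15}
$$

The following quantity controls how far the feature shrinks:

$$
H=\tfrac12\log p_2+\frac{v_1^2}N,\qquad\mathsf DH=\frac{2p_1v_2c_2}N. \tag{16}
$$

Finally, $\Gamma=\|\nabla\hat{\mathcal L}\|$ splits into head, radial and angular parts:

$$
\Gamma^2=p_1^2c_1^2+p_2^2c_2^2+\frac{4p_1p_2}N(v_2c_2-v_1c_1)^2+\frac{4\beta_2^2\gamma_3^2(1-q^2)}{r^2}. \tag{17}
$$

### C.2 Proof of Proposition C.1

**Controlling the noise.** Stop the process when it leaves the region

$$
\mathcal R=\big\{\|v\|<T,\ \ |N-1|<\tfrac12,\ \ \hat{\mathcal L}<4a^2,\ \ \chi>0,\ \ p_2>T^{-2}e^{-2E}\big\}.
$$

In $\mathcal R$ the loss is smooth. Each per-example gradient is $O(aT)$, so clipping is inactive.

Let $F$ be any of $v_1,v_2,N,\chi,\log p_2,H,\hat{\mathcal L}$. The derivatives of $q$ and $\log r$ of order $j=1,2$ have operator norm $O(r^{-j})$, and $r\ge e^{-E}/(2T)$ in $\mathcal R$. Hence $\|\nabla F\|\le a^{O(1)}e^E$ and $|\Delta F|\le a^{O(1)}e^{2E}$ there.

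Suppose $\sigma\le a^{-K}e^{-E}$ with $K$ large. By Itô's formula and Doob's inequality, with probability at least $1-1/a$,

$$
\Big|F(\theta_t)-F(\theta_{t'})-\int_{t'}^t\mathsf DF\Big|\le\epsilon \tag{18}
$$

for all seven functions and all $t'\le t\le T$ up to the exit time.

During probing, the same statement holds for $v_1,v_2,\hat{\mathcal L}$, with gradients taken only in $v$. It then requires only $\sigma\le a^{-K}$. The rest of the proof is deterministic.

**Probing.** By (18) the loss stays below $a^2$. This forces $\|v\|=O(a^3)$, so the process stays in $\mathcal R$.

Since $p_2=a^{-2}$, we have $\mathsf Dv_1=a-v_1+O(1/a)$ and $\mathsf Dv_2=O(1/a)$. Integrating gives the estimate for $v_1$ in (13), and $v_2\le1$. The two lower bounds follow from (14) and Lemma A.2. This proves part 1.

Now reset time to zero at the start of fine-tuning.

**1. Energy bounds.** By (18), $|N-1|\le\epsilon$, and the loss never increases by more than $\epsilon$ over any interval. Moreover,

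$$
\int\Gamma^2\le2a^2,\qquad\|v\|=O(a\sqrt T), \tag{19}
$$

where the second bound follows from the first by Cauchy–Schwarz. So the first three conditions defining $\mathcal R$ cannot fail.

**2. The weight $v_2$ and the alignment stay positive.** Let $t_1=a^{-3}$. On $[0,t_1]$, equation (15) gives $|v_1|\le2a$ and $|v_2|\le2$, and shows that $\log p_2$ and $\chi$ change by $O(1/a)$. By (14),

$$
v_2(t_1)\ge a^{-5}/10-2\epsilon.
$$

Since $\mathsf Dv_2\ge0$ whenever $v_2\le1/2$, Lemma A.2 gives $v_2\ge a^{-6}$ for all $t\ge t_1$. The last implication in (14) and Lemma A.2 then give $\chi\ge a^{-2}-\epsilon>0$.

**3. The feature does not shrink too far.** By (14), $\mathsf Dv_1\ge0$ whenever $v_1\le a-1/a$. With (13), Lemma A.2 shows that at all times

$$
v_1\ge-2\epsilon,\qquad v_1^2\ge a^2-E-O(1). \tag{20}
$$

Suppose $p_2(t)<1/(2T)$, and let $t'$ be the last earlier time at which $p_2=1/(2T)$. By Step 2, $t'>t_1$. On $[t',t]$ we have $0<\beta_2\le1/2$, so $\mathsf DH\ge0$.

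On the same interval, $\mathsf Dv_1\le0$ whenever $v_1\ge a+1/a$. Lemma A.2 applied to $-v_1$ gives

$$
v_1(t)\le\max\{v_1(t'),\,a+1/a\}+\epsilon.
$$

By (20), $v_1^2/N$ therefore increases by at most $E+O(1)$ from $t'$ to $t$. Since $H_t\ge H_{t'}-\epsilon$,

$$
p_2(t)\ge\frac{e^{-2E-O(1)}}{2T}>T^{-2}e^{-2E}.
$$

Thus the process stays in $\mathcal R$ until time $T$.

**4. At every time, either $\Gamma\ge1$ or $\beta_1\ge1$.** Let $t_2$ be the first time at which $\beta_1\ge a/2$. As long as $t<t_2$, $p_2\le1/a$ and $|v_2|\le2$, we have $c_1\ge a/3$ and $|c_2|\le a\le3c_1$.

Put $s_t=\int_0^tp_1c_1$. Then $v_1\ge s-2\epsilon$, and

$$
\mathsf D\log p_2\le\frac4N(6-v_1)\dot s\le(K-3s)\dot s.
$$

It follows that $p_2\le Ka^{-2}e^{-s}$ and $|v_2|\le1+O(a^{-2})$. So the two side conditions persist until $t_2$, and $\Gamma\ge p_1c_1\ge1$ before that time.

At time $t_2$, including the case $t_2=0$, we have $|a-\beta_1|\le a/2$ and $\beta_2=O(a^{-2})$. Since $b\le a/2$, the loss is at most $a^2/4+O(1)$, and it remains so. By (8), $\beta_1\ge a/4$ from then on.

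**5. If $\beta_1,\beta_2\ge1/2$, then $\hat{\mathcal L}=O(a^2\Gamma)$.** Choose $i$ with $p_i\ge1/2$, and let $j$ be the other index. Then $v_i=O(a)$, and (17) gives $|c_i|\le2\Gamma$.

The third term of (17) now gives $\sqrt{p_j}\,|v_jc_j|=O(a\Gamma)$. Since $\sqrt{p_j}\,v_j\ge\beta_j\ge1/2$, we get $c_j=O(a\Gamma)$. The last term of (17) gives $|\gamma_3|(1-\chi)=O(\Gamma)$.

Using $R_3=\chi R_2+b(1-\chi)$,

$$
2\hat{\mathcal L}=\langle\gamma,R\rangle=c_1R_1+c_2R_2+b\gamma_3(1-\chi)=O(a^2\Gamma).
$$

**6. The feature grows back.** Suppose $\hat{\mathcal L}>1/(2a)$ throughout $[0,T]$. Call a time $t\ge t_1$ *quiet* if $\Gamma\le a^{-8}$. By (19), the remaining times have measure at most $3a^{18}$.

At a quiet time, Steps 4 and 5 force $\beta_2<1/2$. Then $c_2\ge1/5$, so $p_2\le5\Gamma$ and $p_1\ge1/2$. Hence $v_1c_1=O(a^{-7})$, while $v_2c_2\ge a^{-6}/5$. By (15), $\mathsf D\log p_2\ge a^{-6}/5$.

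At every other time, (15) and (19) give $\mathsf D\log p_2\ge-Ka^2\sqrt T$. Since $T=a^{60}$,

$$
\log p_2(T)\ge-2\log a-\epsilon+\frac{a^{54}}{10}-Ka^{50}>0,
$$

which contradicts $p_2\le1$.

So $\hat{\mathcal L}\le1/(2a)$ at some time. By Step 1, $\hat{\mathcal L}(\theta_T)\le1/(2a)+\epsilon$, and hence $\mathcal L(\theta_T)\le1/a$. ∎

## Appendix D Proofs of the Separation and the Threshold

**Proposition D.1.** In the task of Section 4, start DP-FFT from the checkpoint with $v_1=u\ge-B$ and $|v_2|\le B$. Suppose $\log m\le(a-b)^2-u^2-Ka$. For every training set and every admissible schedule with $\int_0^T\sigma^2\le e^d$, with probability at least $1-K/a$, we have $\mathcal L\ge b^2/2$ throughout $[0,T]$.

*Proof.* Take $\mathcal U=\{\pm\mu\}$, so that $Q=|q|$. We have $\mathrm{sign}(y)=\xi_1$, $|y|\ge a-b$ and $\|\nabla_wg\|\le6\|w\|$. So Assumption 3.4 holds with $A=a-b\ge a/2$.

By Theorem 3.5, $\beta_1\le a-b$ until time $\tau\wedge T$. During this period the first term of (8) is at least $b^2/2$.

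When $|q|<1/4$, the unit $g$ vanishes identically near $w$ on every example, so $G=0$. Also $m\le e^{a^2}=e^{d/4096}$ and $r_0=1/a\ge e^{-d}$. Theorem 3.3 therefore gives $|q|<1/4$ on $[\tau,T]$. During this period the last two terms of (8) sum to $b^2/2$. ∎

**Proof of Theorem 5.1.** The reference schedule has $\sigma=2a^{150}/m$, and $n\ge m$. Part 1 follows from Proposition C.1.

For part 2, the lower bound on $m$ ensures that probing ends in a state satisfying (13). With $u$ the resulting value of $v_1$,

$$
(a-b)^2-u^2\ge E(t_{\rm lp})-2ab-O(1).
$$

Condition on this state and apply Proposition D.1. ∎

**Proof of Theorem 4.1.** At the checkpoint, $\psi(4q_0)=1$ and $\psi(2q_0)=1/2$. Part 1 follows from (8), because

$$
\min_\beta\Big[\tfrac14(b-\beta)^2+\tfrac14(b-\beta/2)^2\Big]=\frac{b^2}{20}.
$$

Part 2 is Proposition D.1 with $|u|\le B$. Part 3 is Proposition C.1 with $\sigma=0$ and $t_{\rm lp}=0$. Part 4 is the first part of Theorem 5.1, since $E(2\log a)\le2$. ∎
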